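\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\abs}[1]{|#1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Locally 2-Optimal Multiway Set Partitioning\\ Is PLS-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partition of $N$ numbers into $K$ sets is locally 2-optimal if no transfer of at most two elements between two sets brings their sums closer. For $K=2$, such a partition can be found in $O(N^2)$ time. If only one element may move, $O(N\log N)$ time suffices for every $K$. We prove that the common extension of these two problems is PLS-complete: finding a locally 2-optimal $K$-way partition is as hard as any polynomial local search problem. This holds even when the sets have a constant number of elements. As consequences, swap local search on identical machines is PLS-complete for the sum of squared loads and for the lexicographic load vector, and so is finding a fixed point of the rearrangement algorithm on matrices with a constant number of columns.
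\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Multiway Set Partition Problem}
In the multiway set partition problem, $N$ numbers are to be split into $K$ sets whose sums are as even as possible. The problem is NP-hard for $K=2$, and strongly NP-hard when $K$ is part of the input \cite{garey}. A common remedy is to settle for a partition that no small change improves.

Gokcesu and Gokcesu showed that two versions of this weaker goal are easy. For two sets, a partition that resists every move of at most two elements can be computed in quadratic time \cite{g2opt}. For any number of sets, a partition in which no move of one element brings two sums closer can be computed in linearithmic time \cite{gmulti}. Their work rests on the premise that local optimality is much cheaper than global optimality. We ask whether it remains tractable with many sets and two elements, that is, for the usual heuristic that moves and swaps elements until no pair of sets can be made more even.

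\subsection{Example Applications}
If the numbers are processing times and the sets are identical machines, this heuristic is local search in the swap neighborhood \cite{schuurman}. Its objective can be taken to be the sum of squared loads or the sorted load vector in lexicographic order. If the numbers are skills of players \cite{hayes} and the teams must have equal sizes, only swaps are available \cite{gequal}.

A further example comes from risk aggregation. The rearrangement algorithm of Puccetti and R\"uschendorf \cite{puccetti,embrechts} permutes entries within the columns of a matrix until each column is oppositely ordered to the sum of the others. This is the swap heuristic with rows as sets and with swaps confined to columns.

\subsection{Existing Algorithms and Hardness Results}
For makespan scheduling, a local optimum under single moves is reached in $O(N^2)$ steps \cite{brucker}. Schuurman and Vredeveld \cite{schuurman} asked about the running time when swaps are allowed as well. Rohwedder, Safari and Vredeveld \cite{rohwedder} proved an $O(N^4)$ bound for two machines and gave an exponentially long improving sequence for exchanges of three jobs. They also proved a polynomial smoothed bound \cite{smoothed}. A long improving sequence does not prevent another algorithm from finding a local optimum quickly.

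Evidence against all algorithms comes from completeness for the class PLS of Johnson, Papadimitriou and Yannakakis \cite{jpy}. The closest such result that we know is due to Dumrauf, Monien and Tiemann \cite{dumrauf}. It concerns identical machines and a neighborhood that relocates up to $33$ jobs at once. In the other direction, stability under single moves can be achieved in polynomial time even when each job is restricted to a subset of the machines \cite{gairing}. For the rearrangement problem, Haus \cite{haus} showed that global optimization is strongly NP-hard. That result leaves open the cost of finding a fixed point.

\subsection{Contributions}
We prove that finding a locally 2-optimal $K$-way partition is PLS-complete, even for $N=81K$ positive integers. Hence neither \cite{g2opt} nor \cite{gmulti} extends to this case, unless every problem in PLS can be solved in polynomial time.

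For the sum of squares and for the lexicographic objective, this locates the threshold exactly: relocating one element is easy, and relocating up to $r$ elements is PLS-complete for every fixed $r\geq2$. The same reduction covers equal cardinality partitions and the rearrangement algorithm.

The difficulty is that the sets are interchangeable and interact only through comparisons of sums. Comparisons can evaluate a circuit, but the signal weakens at every gate, so the output cannot be fed back to the input. Our main tool is a gadget that amplifies a signal only when it encodes a valid solution. Chains of these gadgets close the feedback loop.

\subsection{Organization}
\begin{itemize}
\item Section \ref{sec:prob} defines the problem and the problem that we reduce from.
\item Section \ref{sec:method} builds the reduction and proves the properties of its parts.
\item Section \ref{sec:analyses} proves that it is efficient and correct.
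\item Section \ref{sec:disc} states what remains open.
\end{itemize}

\section{Locally 2-Optimal Multiway Set Partition Problem}\label{sec:prob}
The input is a multiset $\mathcal{X}$ of $N$ positive integers, written in binary, and an integer $K\leq N$. For a partition $\mathcal{X}_1,\ldots,\mathcal{X}_K$ of $\mathcal{X}$, let $S_k$ be the sum of $\mathcal{X}_k$.

\begin{definition}\label{def:opt}
A partition is \emph{locally 2-optimal} if, for all $k\neq l$, no transfer of at most two elements between $\mathcal{X}_k$ and $\mathcal{X}_l$ decreases $\abs{S_k-S_l}$.
\end{definition}

For $K=2$ this is the criterion of \cite{g2opt}. With one element in place of two, it is the criterion of \cite{gmulti}. A transfer of net amount $x>0$ from $\mathcal{X}_k$ to $\mathcal{X}_l$ is an improvement exactly when
\begin{align}\label{eq:improve}
0<x<S_k-S_l,
\end{align}
which is also exactly when it decreases $\sum_k S_k^2$.

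A local search problem is in PLS if solutions have polynomial length and each of the following takes polynomial time: producing a solution, recognizing and evaluating a solution, and finding a better neighbor when there is one. Our problem is in PLS, with the objective $\sum_k S_k^2$. A PLS-reduction maps instances to instances, and local optima of the image back to local optima of the original, both in polynomial time \cite{jpy}.

We reduce from the following variant of the iteration problem \cite{morioka}. Strings in $\{0,1\}^n$ are compared as binary numbers, with the first bit most significant.

\begin{definition}\label{def:ascent}
An instance of \textsc{Ascent} consists of a circuit that recognizes a set of \emph{valid} strings in $\{0,1\}^n$, a valid string $y^\circ$, and a circuit $F:\{0,1\}^n\to\{0,1\}^n$. A solution is a valid $y$ such that $F(y)$ is invalid or $F(y)\leq y$.
\end{definition}

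Every problem in PLS reduces to \textsc{Ascent}. Write it as a maximization problem with nonnegative integer values, let a valid string be the value of a feasible solution followed by that solution, and let $F$ pass to a better neighbor whenever there is one.

\section{Encoding a Local Search Problem as a Set Partition Problem}\label{sec:method}
We first pass from partitions to a more convenient model. In that model we build circuits, then the amplifying gadget, and finally the whole instance.

\subsection{Systems}
\begin{definition}
A \emph{system} consists of \emph{nodes}, each with an integer \emph{offset}, and \emph{groups}. A group is a set of nodes together with equally many distinct integer \emph{values}. A \emph{state} assigns the values of each group bijectively to its nodes. The \emph{load} $L(\alpha)$ of a node $\alpha$ is its offset plus all the values it receives.

Within a given group, the \emph{remainder} $r(\alpha)$ is $L(\alpha)$ minus the value of $\alpha$ in that group, and $\alpha$ is \emph{ahead of} $\beta$ if it has the larger value. The group is \emph{stable} if $r(\alpha)\leq r(\beta)$ whenever $\alpha$ is ahead of $\beta$. A state is stable if all groups are.
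\end{definition}

Thus, in a stable group, a node with a strictly smaller remainder is ahead. An \emph{edge of weight} $w>0$ is a group of two nodes with values $w$ and $0$. The node receiving $w$ \emph{holds} the edge. For a stable edge between $\alpha$ and $\beta$,
\begin{align}\label{eq:edge}
L(\alpha)>L(\beta)+w\quad\Longrightarrow\quad\beta\text{ holds the edge.}
\end{align}

The next lemma uses the familiar positional encoding of NP-hardness proofs \cite{karp,garey}. Here the digits must be enforced by local optimality alone.

\begin{lemma}\label{lem:embed}
Let a system with $K$ nodes be given, with its groups colored by $C$ colors so that groups of one color are disjoint. One can compute in polynomial time $(C+1)K$ positive integers such that every locally 2-optimal $K$-way partition of them yields a stable state.
\begin{proof}
Add singleton groups with value $0$ until each color partitions the nodes. Give the groups of each color distinct labels in $\{1,\ldots,K\}$. Let $\lambda_c(\alpha)$ be the label of the group of color $c$ that contains $\alpha$. We create elements as vectors with coordinates $0,\ldots,2C+1$, where unspecified coordinates are zero.
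\begin{itemize}
\item Each value $a$ of a group with color $c$ and label $\lambda$ gives an element of color $c$. It has $1$ in coordinates $0$ and $c$, has $\lambda$ in coordinate $C+c$, and has $a$ in the last coordinate.
\item Each node $\alpha$ gives an \emph{anchor}. It has $1$ in coordinate $0$, has $-\lambda_c(\alpha)$ in coordinate $C+c$ for every $c$, and has the offset of $\alpha$ in the last coordinate.
\end{itemize}
Let $Q$ be the sum of the absolute values of all these entries. Convert each vector $\xi$ to the positive integer $\sum_p\xi_p(10Q)^{2C+1-p}$.

Suppose that all sets have equal totals in the coordinates before $p$. Consider a transfer with net vector $\eta$ from one set to another, and let $D$ be the total of the first set minus that of the second. If $\eta$ vanishes before $p$ and $0<\eta_p<D_p$, then $\eta$ and $D-\eta$ both convert to positive integers. So the transfer is an improvement by \eqref{eq:improve}. We apply this to a locally 2-optimal partition, one coordinate at a time.

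\emph{Coordinate $0$.} If the cardinalities are unequal, two of them differ by at least $2$, and moving any element from the larger set to the smaller is an improvement. So every set has $C+1$ elements.

\emph{Coordinates $c=1,\ldots,C$.} Suppose that every set has one element of each earlier color, but not of color $c$. Then one set has at least two elements of color $c$ and another has none. The latter contains an anchor or an element of a later color. Swapping it with an element of color $c$ from the former is an improvement. Hence every set has one element of each color and one anchor. We name the set after the node of its anchor.

\emph{Coordinates $C+c$.} Let $\lambda'(\alpha)$ be the label of the element of color $c$ in the set $\alpha$. The sequence $\lambda'$ is a rearrangement of $\lambda_c$. If the two differ, there are $\alpha,\beta$ with $\lambda_c(\alpha)<\lambda_c(\beta)$ and $\lambda'(\alpha)>\lambda'(\beta)$. Swapping their elements of color $c$ has $\eta_p=\lambda'(\alpha)-\lambda'(\beta)$ and $D_p=\eta_p+\lambda_c(\beta)-\lambda_c(\alpha)$, so it is an improvement. Hence $\lambda'=\lambda_c$, and all totals in this coordinate are zero.

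\emph{Last coordinate.} The partition now defines a state, and the totals are its loads. If a group gives values $a>b$ to $\alpha,\beta$ with $r(\alpha)>r(\beta)$, then $0<a-b<L(\alpha)-L(\beta)$, and the corresponding swap is an improvement. So the state is stable.
\end{proof}
\end{lemma}

\subsection{Circuits}
For $A<B$, a node \emph{signals $1$ over} $[A,B]$ if its load is at least $B$, and \emph{signals $0$} if its load is at most $A$.

A \emph{gadget} is a part of a system. Each of its \emph{input nodes} lies outside it and is attached by one edge, which belongs to the gadget. Its \emph{output nodes} may be input nodes of other gadgets. What an output node receives from the edges of other gadgets is its \emph{outside load}. Every lemma about a gadget refers to an arbitrary state in which the gadget's own groups are stable.

All our circuits consist of NOR gates with fan-in and fan-out at most two, and each circuit input feeds one gate. Any circuit can be put in this form with polynomial overhead, with as many copies of each output as needed. As is usual in PLS-reductions \cite{schaffer}, we give the gates geometrically decreasing weights.

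\begin{lemma}\label{lem:circuit}
Let a circuit of depth $D$, an interval $[A,B]$ with integer ends and an integer \emph{strength} $\omega\geq1$ be given. Define the \emph{margin} $\Delta=8^{D+2}\omega$. There is a gadget made of edges, at most five at each node, whose input edges have weight at most $\Delta$, with the following property.

Suppose that the outside loads are at most $\omega$ in absolute value and that the input nodes signal bits over $[A-\Delta,B+\Delta]$. Then the output nodes signal the outputs of the circuit over $[A,B]$. An input node may have any load if the gate that it feeds has another input equal to $1$.
\begin{proof}
For a gate at depth $t\in\{1,\ldots,D\}$, put $\gamma=8^{D+1-t}\omega$. Create nodes $g$ and $g'$ with offsets $A-4\gamma$ and $A-4\gamma+\gamma/2$. Join them by a main edge of weight $B-A+8\gamma$. The node $g$ represents the gate. Each incoming wire is an edge of weight $\gamma$ between $g$ and the node that represents its source.

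Outgoing wires and outside load together contribute between $-\gamma/8$ and $3\gamma/8$ to $L(g)$. Incoming wires contribute between $0$ and $2\gamma$. Hence $L(g)\in[B+3\gamma,B+7\gamma]$ if $g$ holds the main edge, and $L(g)\in[A-5\gamma,A-\gamma]$ otherwise. Comparing remainders shows that $g$ holds the main edge if and only if it holds no incoming wire.

We use induction on the depth. A source with value $1$ has load at least $B+24\gamma$, so $g$ holds its wire by \eqref{eq:edge}. Then $g$ signals $0$, whatever the other source does. A source with value $0$ has load at most $A-8\gamma$, so it holds the wire itself. If all sources have value $0$, then $g$ signals $1$.
\end{proof}
\end{lemma}

The margin does not depend on $[A,B]$. A circuit needs inputs that swing more widely, and carry heavier edges, than its outputs. The next gadget reverses both inequalities.

\subsection{The Cell}
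We express validity by the standard conflict graph (cf.\ \cite{karp}). Its vertex set $V$ is divided into classes $V_1,\ldots,V_m$, one for each input bit and each gate of the validity circuit. The class of the $k$th bit is $\{(k,0),(k,1)\}$. The class of a gate has one vertex for each assignment to its incoming wires. For the output gate, we keep only the accepting assignment. Two distinct vertices \emph{conflict} if they are in the same class or disagree on a wire that joins their classes. Each vertex has at most $3+4\cdot4=19$ conflicts.

A \emph{witness} is a conflict-free set with one vertex in each class. The witnesses correspond bijectively to the valid strings. We write $I(y)$ for the witness of $y$.

A \emph{cell} is a gadget with integer parameters $\delta$ and $\mu$. It can be on only if it contains a witness, and it must be on if its inputs propose a permitted one. It is built as follows.

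\begin{enumerate}
\item \emph{Ladders.} A ladder of weight $w$ and length $\ell$ is a group with a \emph{climber} $u$, \emph{rungs} $f_0,\ldots,f_\ell$, and values
$$w,\ 0,\ -w,\ \ldots,\ -\ell w.$$
The rung $f_0$ is the \emph{cap}. The ladder is \emph{on} if $u$ is ahead of $f_0$, and \emph{off} otherwise. Superscripts will indicate the ladder of a node.

For each $v\in V$, create a \emph{vertex ladder} $v$ of weight $20\mu$ and length $39$. Add to it a node $e_v$ with offset $-3\delta$ and one more value, $32\mu$. For $i=1,\ldots,m$, create a \emph{collector ladder} $i$ of length $2$ and weight
$$w_i=18\mu-20i\delta.$$

\item \emph{Conflicts and bans.} Join the climbers of conflicting vertices by two parallel edges of weight $20\mu$. Join each $u^v$ to an input node, its \emph{ban node}, by an edge of weight $20\mu$. Let $t_v\in\{0,\ldots,39\}$ be the number of these edges that $u^v$ holds.

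\item \emph{Links.} Let $P_i$ consist of the ladders of the vertices in $V_i$ and, for $i>1$, the collector $i-1$. Join $u^i$ to the cap of each ladder in $P_i$ by an edge of weight $w_i$, called a link. Each cap has at most one link. With $b_1=1$ and $b_i=2$ for $i>1$, put
$$t_i=b_i-\#\{\text{links of $u^i$ held by caps}\}.$$

\item \emph{Flag.} In collector $m$, replace the largest value $w_m$ by $34\mu$. Join $u^m$ by an \emph{auxiliary edge} of weight $17\mu$ to a new node with offset $9\mu$. The cap $z=f_0^m$ is the \emph{flag}, and it is an output node. The cell is \emph{on} if collector $m$ is on.

\item \emph{Readers.} For each $v$, create a group with values $31\mu,19\mu,2\mu$ and nodes $a_v,p_v,q_v$, whose offsets are $0,\delta,3\delta$, respectively. The node $a_v$ is an output node.

\item \emph{Readiness circuit.} Each vertex $v$ has $42$ input nodes, called its \emph{control nodes}. One of them and $f_1^v$ feed a NOR gate. The circuit outputs copies of a bit $\rho$, which is $1$ exactly when all these gates give $0$. Realize it by Lemma \ref{lem:circuit} over $[-10m,19\mu]$ with strength $4m+3$. Let $\Delta_0$ be its margin, and put $R=10m+2\Delta_0$.

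\item \emph{Enabling circuit.} This circuit outputs copies of the bit signaled by $z$. Realize it over $[\mu,33\mu]$ with strength $4\delta$, and let $\Delta_1$ be its margin. Join each of $f_0^v,p_v,q_v$ to its own output by an \emph{enabling edge} of weight $4\delta$.

\item \emph{Light edges and offsets.} Table \ref{tab:light} lists the \emph{light edges}, which are all the edges at climbers and rungs other than those of Steps 2--4. Each control edge goes to its own control node of $v$, and each readiness edge goes to its own output of the readiness circuit. The table also defines a number $s_0$ for each node.

In a ladder of weight $w$, the offset of $f_j$ is $jw+s_0(f_j)$. The offset of $u^v$ is $s_0(u^v)$. The offset of $u^i$ is $(b_i-\abs{P_i})w_i+s_0(u^i)$, reduced by $17\mu$ if $i=m$.
\end{enumerate}

\begin{table}[t]
\caption{Light edges, with their weights}\label{tab:light}
\centering
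\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Node & $s_0$ & Light edges\\
\hline
$u^v$ & $1$ & control ($1$)\\
$f_0^v$ & $-6\delta$ & control ($3$), to $a_v$ ($2\delta$), enabling ($4\delta$)\\
$f_1^v$ & $-R-2\delta$ & control ($2R$), to $a_v$ ($2\delta$),\\
 & & input of readiness circuit ($\leq\Delta_0$)\\
$f_j^v$, $j\geq2$ & $-R$ & control ($2R$)\\
$u^i$ & $1-2i$ & readiness ($4i+1$)\\
$f_j^i\neq z$ & $-2i$ & readiness ($4i+3$)\\
$z$ & $\mu/10$ & input of enabling circuit ($\leq\Delta_1$)\\
\hline
\end{tabular}
\end{table}

The numbers $\Delta_0$ and $R$ depend only on the conflict graph, and $\Delta_1$ does not depend on $\mu$. We require
\begin{align}\label{eq:param}
\delta\geq10R,\qquad\mu\geq20\Delta_1+1000m\delta,\qquad20\mid\mu.
\end{align}
We also require the outside load, in absolute value, to be less than $\delta$ at each $a_v$ and at most $\mu/20$ at $z$. These requirements are assumed in Lemmas \ref{lem:ladder}--\ref{lem:complete}.

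The \emph{small part} $s(\alpha)$ of a climber or rung is $s_0(\alpha)$ plus the weights of the light edges that it holds, plus the outside load in the case of $z$. In every state,
\begin{align}\label{eq:small}
\abs{s(\alpha)}\leq7\delta\leq0.007\mu\ \ (\alpha\neq z),\qquad\frac{\mu}{20}\leq s(z)\leq\frac{\mu}{5}.
\end{align}
Also $17.98\mu\leq w_i<18\mu$, and every ladder in $P_i$ has weight at least $w_i+20\delta$.

Consider a ladder of weight $w$, and let $t$ be its count $t_v$ or $t_i$. Its remainders are
\begin{align}\label{eq:rem}
r(f_j)=jw+s(f_j),\qquad r(u)=tw+s(u),
\end{align}
with two corrections. The remainder of a cap is larger by the weight of its link if it holds the link. The remainder of $u^m$ is smaller by $17\mu$ if it does not hold the auxiliary edge.

The purpose of a ladder is to absorb the heavy edges that its climber holds. The climber's load stays near $0$ or $w$, so the small parts can decide which way a heavy edge moves.

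\begin{lemma}\label{lem:ladder}
In every ladder, with weight $w$ and count $t$, the following hold.
\begin{enumerate}
\item[(a)] The rungs are in the order $f_0,f_1,\ldots$. If the ladder is on, then $t\leq0$ and the cap has value $0$. If it is off, the cap has value at least $w$.
\item[(b)] If the ladder is off, then $t\geq0$ and $r(u)=tw+s(u)$. In this case $L(u)=w+s(u)$ if $u$ is ahead of $f_t$, and $L(u)=s(u)$ otherwise.
\item[(c)] For $j\geq1$, we have $L(f_j)=s(f_j)$ if $u$ is ahead of $f_j$, and $L(f_j)=w+s(f_j)$ otherwise.
\item[(d)] $L(u)\leq w+7\delta$. For a vertex ladder, $1\leq L(u)\leq20\mu+2$.
\end{enumerate}
\begin{proof}
By \eqref{eq:small} and the gap between ladder weights, we have $-7\delta\leq r(f_0)<w-7\delta$. This and \eqref{eq:rem} give the order of the rungs. In a vertex ladder, $e_v$ has a smaller remainder than every other node except possibly the cap. So either $e_v$ is first and the other nodes share the values $w,0,\ldots,-\ell w$, or the cap is first with value $32\mu$ and $e_v$ is second. Reading off the values gives (c) and the claims about the cap.

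Suppose that $r(u)=tw+s(u)$. If $t<0$, then $u$ is ahead of the cap. Otherwise $0\leq t\leq\ell$, and $u$ is behind $f_j$ for $j<t$ and ahead of $f_j$ for $j>t$. In an off ladder its value is therefore $-(t-1)w$ if it is ahead of $f_t$, and $-tw$ if it is behind. In an on ladder other than collector $m$, its value is $w$. This proves the lemma for every ladder except collector $m$.

Stability of the auxiliary edge means that $L(u^m)\leq26\mu$ if $u^m$ holds it, and $L(u^m)\geq9\mu$ otherwise. Suppose that collector $m$ is off and $u^m$ does not hold this edge. Then $r(u^m)\geq s(z)>0$, so $t\in\{1,2\}$ and
$$r(u^m)-(t-1)w_m\in[0.9\mu,1.1\mu].$$
So $u^m$ is behind $f_{t-1}$ and has load at most $1.1\mu$, a contradiction. Thus, when collector $m$ is off, the previous paragraph applies to it.

Now let collector $m$ be on. Then $r(u^m)\leq\mu/5$, whereas $t\geq1$ would give $r(u^m)\geq0.9\mu$. So $t\leq0$. If $u^m$ does not hold the auxiliary edge, then $L(u^m)\leq17\mu+7\delta$. If it does, then $L(u^m)\leq26\mu$ forces $t\leq-1$, and the same bound follows. This proves (d).
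\end{proof}
\end{lemma}

We call $v$ \emph{banned} if its ban node signals $1$ over $[-21\mu,41\mu]$, and \emph{allowed} if it signals $0$. By Lemma \ref{lem:ladder}(d) and \eqref{eq:edge}, the climber $u^v$ holds its ban edge if $v$ is banned, and does not hold it if $v$ is allowed. The next two lemmas make no assumption on the control nodes.

\begin{lemma}\label{lem:sound}
A cap holds its link only if its ladder is on, and $t_i\geq0$ for all $i$. If the cell is on, the vertices whose ladders are on form a witness $I$ with no banned vertex. In that case the cap of each $v\in I$ holds its link, and $t_v\geq2$ for each $v\notin I$.
\begin{proof}
Suppose that a ladder in $P_i$ is off and its cap holds the link. By Lemma \ref{lem:ladder}(a) and (d), the load of this cap is at least
$$(w_i+20\delta)+w_i-7\delta>L(u^i)+w_i,$$
which contradicts \eqref{eq:edge}.

If ladder $v$ is on, then $t_v=0$. So $v$ is not banned, and every $v'$ in conflict with $v$ has $t_{v'}\geq2$ and is off. In particular, at most one vertex of each class is on. Hence at most $b_i$ links of $u^i$ are held by caps, that is, $t_i\geq0$.

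If collector $i$ is on, then $t_i=0$. So some vertex of $V_i$ is on and its cap holds its link, and collector $i-1$ is on if $i>1$. Downward induction from $i=m$ completes the proof.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:output}
Over $[\mu,33\mu]$, the flag signals $0$ if the cell is on and $1$ if it is off. Over $[3\mu,30\mu]$, the nodes $a_v$ signal the indicator vector of the witness $I$ if the cell is on, and the all-ones vector if it is off.

If the cell is off, then in addition every $f_0^v$ has load at most $20\mu+7\delta$ and holds its enabling edge, and $f_0^v$ and $f_1^v$ hold their edges to $a_v$.
\begin{proof}
The flag has load $s(z)$ if the cell is on, and $34\mu+s(z)$ if it is off. By \eqref{eq:param} and \eqref{eq:small}, it signals the stated bit even over $[\mu-\Delta_1,33\mu+\Delta_1]$. So Lemma \ref{lem:circuit} applies to the enabling circuit.

Let the cell be off. The enabling outputs have load at least $33\mu$, so $f_0^v,p_v,q_v$ hold their enabling edges. Then $r(a_v)<5\delta=r(p_v)<r(q_v)$, so $a_v$ has value $31\mu$. Also $r(f_0^v)\geq-2\delta$, so the cap is behind $e_v$. By Lemma \ref{lem:sound}, its load is at most $20\mu+7\delta$. The same bound holds for $f_1^v$. By \eqref{eq:edge}, both hold their edges to $a_v$.

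Let the cell be on. The enabling outputs have load at most $\mu$, so $p_v$ and $q_v$ do not hold their enabling edges. Thus $r(p_v)=\delta$ and $r(q_v)=3\delta$.

Suppose that $v\in I$. Then $L(f_0^v)\leq18\mu+7\delta$ and $L(f_1^v)\leq7\delta$. If $a_v$ had value $2\mu$, it would not hold its edge to $f_1^v$. Then $r(a_v)<3\delta$, and $a_v$ would be ahead of $q_v$. If $a_v$ had value $19\mu$, it would hold neither of its two edges. Then $r(a_v)<\delta$, and $a_v$ would be first. Both are contradictions, so $a_v$ has value $31\mu$.

Suppose that $v\notin I$. Since $t_v\geq2$, we have $L(f_1^v)\geq20\mu-7\delta$. The cap holds no link and has load at least $20\mu-7\delta$, so it does not hold its enabling edge either. Therefore $r(f_0^v)\leq-4\delta+3<r(e_v)$, and the cap has value $32\mu$. If $a_v$ had value $31\mu$, it would hold its edge to the cap, and $r(a_v)>\delta$ would put it behind $p_v$. If $a_v$ had value $19\mu$, it would hold both edges, and $r(a_v)>3\delta$ would put it last. So $a_v$ has value $2\mu$.
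\end{proof}
\end{lemma}

It remains to show that a proposed witness turns the cell on. The danger is that the collectors lock part of a wrong selection in place. The readiness circuit rules this out, because it makes the collectors withdraw their links as long as a wrong vertex is on.

\begin{lemma}\label{lem:complete}
Let $I$ be a witness whose vertices are all allowed. Suppose that, over $[-\mu,21\mu]$, the control nodes of each $v\in I$ signal $1$ and all other control nodes signal $0$. Then the cell is on.
\begin{proof}
Assume that the cell is off. By Lemmas \ref{lem:ladder} and \ref{lem:output}, the climbers and rungs of vertex ladders have loads in $[-7\delta,20\mu+7\delta]$. So they hold their control edges exactly when $v\in I$. Lemma \ref{lem:output} and Table \ref{tab:light} now give, for $j\geq1$,
\begin{align}
v\in I:&\ \ s(u^v)=2,\ s(f_0^v)=3,\ s(f_j^v)\geq R,\label{eq:in}\\
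v\notin I:&\ \ s(u^v)=1,\ s(f_0^v)=0,\ s(f_j^v)\leq\Delta_0-R.\label{eq:out}
\end{align}

We check that Lemma \ref{lem:circuit} applies to the readiness circuit. For $v\in I$, the control input is $1$, so the load of $f_1^v$ is irrelevant. For $v\notin I$, the load of $f_1^v$ is at most $\Delta_0-R=-10m-\Delta_0$ if $u^v$ is ahead of it, and at least $20\mu-7\delta\geq19\mu+\Delta_0$ otherwise. Hence
$$\rho=1\iff u^v\text{ is behind }f_1^v\text{ for every }v\notin I.$$
By Lemmas \ref{lem:ladder} and \ref{lem:sound}, the collector nodes other than $z$ have loads in $[-2m,18\mu+7\delta]$. So they hold their readiness edges exactly when $\rho=1$. For these nodes,
\begin{align}
\rho=0:&\ \ s(u^i)=1-2i,\quad s(f_j^i)=-2i,\label{eq:rho0}\\
\rho=1:&\ \ s(u^i)=2i+2,\quad s(f_j^i)=2i+3.\label{eq:rho1}
\end{align}

\emph{Claim 1: if every $v\notin I$ is off, then every $v\in I$ is on and $\rho=1$.} By \eqref{eq:out} and Lemma \ref{lem:ladder}(b), each $u^v$ with $v\notin I$ has load $1$. Suppose that $v\in I$ has $t_v\geq1$. By \eqref{eq:in}, its climber has load $20\mu+2$. Since $v$ is allowed, this climber holds a conflict edge, whose other end has load $1$. This contradicts \eqref{eq:edge}. So $t_v=0$, and $v$ is on by \eqref{eq:in}. Every $v\notin I$ conflicts with the member of $I$ in its class, so $t_v\geq2$. Hence $\rho=1$.

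\emph{Claim 2: $\rho=1$.} Suppose that $\rho=0$. We show by downward induction that each collector $i$ is off and that $u^i$ holds all its links. Collector $m$ is off by assumption. If collector $i$ is off, then $L(u^i)=1-2i$ by \eqref{eq:rho0} and Lemma \ref{lem:ladder}(b). Every cap in $P_i$ has small part at least $2-2i$. If it held its link, its load would be at least $w_i+2-2i$, contrary to \eqref{eq:edge}. For $i>1$, it follows that
$$r(f_0^{i-1})=2-2i<3-2i\leq r(u^{i-1}),$$
so collector $i-1$ is off. Thus no cap holds a link. By \eqref{eq:out}, every $v\notin I$ is off. Claim 1 now gives $\rho=1$, a contradiction.

Since $\rho=1$, every $v\notin I$ is off, and by Claim 1 every $v\in I$ is on. We show by upward induction that every collector is on. At step $i$, exactly $b_i$ ladders in $P_i$ are on. Suppose that $t_i\geq1$. Then $u^i$ holds the link to one of these ladders, whose cap has load at most $2i+1$ by \eqref{eq:in} and \eqref{eq:rho1}. But $L(u^i)=w_i+2i+2$ by \eqref{eq:rho1} and Lemma \ref{lem:ladder}(b), which contradicts \eqref{eq:edge}. So $t_i=0$, and $r(u^i)\leq2i+2<r(f_0^i)$. Hence collector $i$ is on. For $i=m$, this contradicts our assumption.
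\end{proof}
\end{lemma}

A cell thus reads a witness over an interval of length $22\mu$ and emits a witness, possibly a different one, over an interval of length $27\mu$. Its control edges weigh at most $2R$, while its outputs tolerate any weight below $\delta$.

\subsection{The Complete System}
Stability of a group is preserved if all loads are translated, or if all loads and values are negated. We may therefore \emph{place} a cell with sign $\sigma=\pm1$: subtract $13\mu$ from its offsets, and then multiply its offsets and values by $\sigma$. The lemmas above remain true, with each load $L$ read as $\sigma(L-13\mu)$. For $\sigma=1$, the signaling intervals become
\begin{align*}
\text{controls: }&[-14\mu,8\mu],&\text{outputs $a_v$: }&[-10\mu,17\mu],\\
\text{bans: }&[-34\mu,28\mu],&\text{flag: }&[-12\mu,20\mu].
\end{align*}
For $\sigma=-1$, they are reflected in $0$, and high and low loads exchange meanings. The circuits below include the negations that this requires. We still call a negated edge an edge.

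Given an instance of \textsc{Ascent}, the reduction proceeds as follows.
\begin{enumerate}
\item Define the \emph{copy circuit}, which maps a vector in $\{0,1\}^V$ to $42$ copies of itself. Let $\Delta_2$ be its margin at strength $2R$.

\item Define the \emph{master circuit}. It reads $n$ vectors in $\{0,1\}^V$ and discards those that are not indicator vectors of witnesses. Let $y^*$ be the largest among $y^\circ$ and the strings of the remaining witnesses. Put $\hat y=F(y^*)$ if this string is valid and larger than $y^*$, and $\hat y=y^*$ otherwise. The circuit outputs $42n$ copies of the indicator vector of $I(\hat y)$. Let $\Delta_3$ be its margin at strength $2R$.

\item Set $\delta=10R+\Delta_2+\Delta_3$, which determines $\Delta_1$. Let $J$ be the least positive even integer with
\begin{align}\label{eq:J}
(6/5)^J\geq400\cdot8^5\,(n^2J)^3.
\end{align}
For $1\leq j\leq nJ$, set
$$\mu_j=20\cdot6^j\,5^{nJ-j}(\Delta_1+50m\delta).$$

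\item For $k=1,\ldots,n$, put $J_k=(n+1-k)J$. \emph{Chain} $k$ consists of the cells $(k,j)$ for $1\leq j\leq J_k$. Cell $(k,j)$ has parameters $\delta,\mu_j$ and is placed with sign $(-1)^j$. In any state, let $Z_k=1$ if the last cell $(k,J_k)$ is on, and $Z_k=0$ otherwise.

\item For $j<J_k$, connect the outputs $a_v$ of cell $(k,j)$ to the controls of cell $(k,j+1)$ by a copy circuit. Connect the outputs $a_v$ of the $n$ last cells to the controls of the $n$ first cells by the master circuit. Realize each of these circuits with strength $2R$ over the control interval of the cells that it drives.

\item For each $k<n$, attach a \emph{ban circuit} to the flag of cell $(k,J_k)$. It is a balanced tree that delivers the bit $Z_k$ to the ban node of vertex $(k,0)$ in every cell of the chains $k+1,\ldots,n$. With $\mu'=\mu_{J_{k+1}}$, realize it over $[-34\mu',34\mu']$ with strength $20\mu'$.

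\item Fix all remaining bans, using a new node with offset $\pm100\mu_j$ for each one. In every cell of chain $k$, the vertex $(k,0)$ is banned, and all vertices other than $(1,0),\ldots,(k,0)$ are allowed.

\item Apply Lemma \ref{lem:embed} to the resulting system.
\end{enumerate}

\section{Analyses of the Reduction and Its Output}\label{sec:analyses}
We establish two facts and then combine them:
\begin{enumerate}
\item the reduction takes polynomial time and produces $N=81K$ numbers;
\item every locally 2-optimal partition of these numbers yields a solution of the \textsc{Ascent} instance.
\end{enumerate}

\begin{theorem}\label{thm:size}
The reduction runs in polynomial time, and it can be carried out with $N=81K$.
\begin{proof}
We have $J=O(\log(n+1))$, and there are at most $n^2J$ cells. All cells and circuits have polynomial size. The parameters are chosen in the order $\Delta_0$, $R$, $\Delta_2$, $\Delta_3$, $\delta$, $\Delta_1$, $\mu_j$. Each depends only on $J$, the input and earlier parameters, and each has polynomially many bits.

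The ladders and readers are pairwise disjoint, so they need one color. All other groups are edges. A climber $u^v$ lies in at most $38+1+1=40$ edges, and every other node lies in fewer than $40$. Each edge therefore meets at most $78$ others, and a greedy coloring uses at most $79$ colors. So Lemma \ref{lem:embed} applies with $C=80$.
\end{proof}
\end{theorem}

\begin{theorem}\label{thm:correct}
In every stable state of the system, the last cells signal $n$ vectors whose string $y^*$, as defined for the master circuit, solves the \textsc{Ascent} instance.
\begin{proof}
We first verify the hypotheses of the lemmas. Every cell satisfies \eqref{eq:param}. Each $a_v$ feeds one circuit, through an edge of weight at most $\max(\Delta_2,\Delta_3)<\delta$. The ban circuit of chain $k$ has at most $n^2J$ outputs, so its depth is at most $\log_2(n^2J)+3$. By \eqref{eq:J}, its margin is at most
\begin{align}\label{eq:banmargin}
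20\cdot8^5(n^2J)^3\mu'\leq\mu_{J_k}/20.
\end{align}
Thus all outside loads on the cells are within their bounds. Each circuit output carries one edge, whose weight is at most the strength of the circuit.

By Lemma \ref{lem:output}, all flags and all nodes $a_v$ signal bits. Their intervals are wide enough for Lemma \ref{lem:circuit}, as follows.
\begin{itemize}
\item For even $j$, cell $(k,j)$ signals over $[-10\mu_j,17\mu_j]$. The control interval of the next cell is
$$[-8\mu_{j+1},14\mu_{j+1}]=[-9.6\mu_j,16.8\mu_j].$$
This leaves at least $\mu_j/5>\Delta_2$ on both sides. The case of odd $j$ is the reflection.
\item Since every $J_k$ is even, the last cells signal over intervals that contain $[-10\mu_1,17\mu_1]$. The control interval of the first cells is $[-8\mu_1,14\mu_1]$, which leaves more than $\Delta_3$ on both sides.
\item The flag of cell $(k,J_k)$ signals over $[-12\mu_{J_k},20\mu_{J_k}]$. This suffices for its ban circuit, by \eqref{eq:banmargin} and $34\mu'\leq\mu_{J_k}$.
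\end{itemize}
Hence the copy, master and ban circuits all compute correctly.

In particular, the banned vertices in every cell of chain $k$ are $(k,0)$ and those $(i,0)$ with $i<k$ and $Z_i=1$. All other vertices are allowed. Call a valid string $y$ \emph{$k$-admissible} if $y_k=1$ and $y_i\geq Z_i$ for all $i<k$. This says exactly that all vertices of $I(y)$ are allowed in chain $k$.

We claim that $y^*\geq Z$, where $Z=Z_1\cdots Z_n$. This is clear if $Z=0$. Otherwise, let $k$ be the last index with $Z_k=1$. By Lemmas \ref{lem:sound} and \ref{lem:output}, cell $(k,J_k)$ outputs $I(y)$ for some $k$-admissible $y$. Then $y_i\geq Z_i$ for every $i$, so $y^*\geq y\geq Z$.

The string $y^*$ is valid. Suppose that it is not a solution. Then $\hat y>y^*\geq Z$. At the first index $k$ where $\hat y$ and $Z$ differ, we have $\hat y_k=1$ and $Z_k=0$. So $\hat y$ is $k$-admissible, and cell $(k,1)$ is on by Lemma \ref{lem:complete}.

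If cell $(k,j)$ is on and $j<J_k$, it outputs the witness of some $k$-admissible string, by Lemmas \ref{lem:sound} and \ref{lem:output}. The copy circuit presents this witness to cell $(k,j+1)$, which is then on by Lemma \ref{lem:complete}. By induction, the last cell of chain $k$ is on. This contradicts $Z_k=0$.
\end{proof}
\end{theorem}

\begin{theorem}\label{thm:main}
Finding a locally 2-optimal $K$-way partition of $N$ positive integers is PLS-complete, even when $N=81K$. So are the following problems.
\begin{enumerate}
\item[(i)] Partition $81K$ positive integers into $K$ sets of $81$ elements so that no swap brings two sums closer.
\item[(ii)] Permute the entries within each column of an integer matrix with $81$ columns so that every column is oppositely ordered to the sum of the others.
\item[(iii)] For any fixed $r\geq2$, find a schedule on identical machines that no relocation of at most $r$ jobs improves. The objective to be minimized is either the sum of squared loads or, lexicographically, the load vector sorted in decreasing order.
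\end{enumerate}
\begin{proof}
All these problems are in PLS. The objective is $\sum_kS_k^2$, or the sorted load vector read as a number in a sufficiently large base. Hardness of the first problem follows from Lemma \ref{lem:embed} and Theorems \ref{thm:size} and \ref{thm:correct}, since $y^*$ can be computed from the partition in polynomial time.

The proof of Lemma \ref{lem:embed} uses single moves only to equalize the cardinalities, and swaps thereafter. This gives (i).

For (ii), use one column for each color and one for the anchors, and regard the rows as sets. A column with entries $x_k$ is oppositely ordered to the sum of the others when $x_k>x_l$ implies $S_k-x_k\leq S_l-x_l$. By \eqref{eq:improve}, this says that no swap within the column is an improvement. Each row automatically has one element of each color and one anchor. The rest of the proof of Lemma \ref{lem:embed} uses only swaps within a color.

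For (iii), a transfer that satisfies \eqref{eq:improve} improves both objectives. So every local optimum is locally 2-optimal.
\end{proof}
\end{theorem}

\section{Conclusion}\label{sec:disc}
Locally optimal partitions are easy to find with two sets and two moving elements, and with many sets and one moving element. We have shown that with many sets and two moving elements the problem is PLS-complete, even for sets of constant size. Large numbers are necessary for this result, because every improvement lowers the integer $\sum_kS_k^2$, so plain local search takes pseudo-polynomial time.

We did not optimize the constant $81$, and it would be interesting to know whether three elements per set suffice. Our reduction also needs $K$ to grow with the input, and it uses improvements between sets whose sums are not the largest. It therefore does not decide the case of fixed $K\geq3$, or the weaker makespan criterion of \cite{schuurman,rohwedder}, in which only a set of maximum sum is examined.

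\end{document}
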